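\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\DL}{DL-Lite$^{\mathcal H}$}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\NC}{\mathsf{N_C}}
\newcommand{\NR}{\mathsf{N_R}}
\newcommand{\NI}{\mathsf{N_I}}
\newcommand{\Head}{\mathsf{Head}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\Bump}{\mathsf{Bump}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\bump}{\mathsf{bump}}
\newcommand{\bL}{\mathbf L}
\newcommand{\bU}{\mathbf U}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\zero}{\mathbf 0}
\newcommand{\rect}[1]{[\![#1]\!]}

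\title{BoxLitE Revisited: A Short Proof of Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge base (KB) embeddings turn individuals into vectors and concepts into
regions, so that logical axioms become geometric conditions. The main theorem
about BoxLitE, a recent embedding model for \DL, says that every satisfiable KB
has a box consistent embedding that is a weakly faithful model. We give a short,
self-contained proof. It starts from an arbitrary model of the KB, sets all bump
vectors to zero, and obtains the boxes from one formula that turns set
complement into box complement. It needs only one dimension per concept name and
two per role name, which improves the known bounds. We also show that strong
faithfulness can be achieved for concept axioms but, in general, not for role
axioms.
\end{abstract}

\section{Introduction}

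Region-based knowledge base (KB) embeddings represent the facts and the ontology
of a KB in a common vector space. An assertion holds when a point lies in a
region, and an inclusion holds when one region lies in another
\citep{GS18,BoxE}. A basic question about such a method is whether every
satisfiable KB has a \emph{weakly faithful model}: an embedding that satisfies
all consequences of the KB and no axiom that contradicts it
\citep{OLW20,BGKLO24}. The answer depends on the logic and on the shape of the
regions. There are faithfulness results for cones \citep{OLW20} and for general
convex regions \citep{LOG24}, whereas boxes have serious limitations for
extensions of $\mathcal{EL}$ \citep{LK25}.

For the ontology language \DL\ \citep{ACKZ09}, \citet{BoxLitE} introduced
BoxLitE, a box embedding that can be learned by convex optimization. Their main
theorem (Theorem~3 there) answers the question positively for BoxLitE. Their
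argument is the only one we know of. It constructs a finite canonical model and
verifies it for each form of axiom. It then translates this model into boxes
using four tables of constants, with one dimension for each basic concept and
one for each pair of a role name and a domain element. A further theorem and
four lemmas check the translation by case distinctions over these dimensions.

In this paper, we prove the same theorem without the canonical model, the role
dimensions, or the tables. In detail,
\begin{itemize}
\item we start from \textbf{any model} and enlarge each role to the product of
its domain and range, after which only sets have to be embedded;
\item we embed sets by a \textbf{monotone map that commutes with complement}, so
that negative inclusions need no argument of their own;
\item we lower the \textbf{dimension} from $|\NC|+|\NR|(2+|\NI|+2|\NR|)$ to
$|\NC|+2|\NR|$, where $\NC$, $\NR$ and $\NI$ are the sets of concept, role and
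individual names.
\end{itemize}

\textbf{Main Contribution.}
Our main contribution is the proof in Section~\ref{sec:faithful}, which uses
nothing beyond the definitions. Separately, we examine a remark in the proof of
\citet{BoxLitE}, that their embedding is even \emph{strongly} faithful. This
property is not part of their theorem, and we give a KB with seven axioms for
which no BoxLitE model has it.

Several ingredients come from earlier work. From \citet{BoxLitE} we keep the use
of one coordinate per basic concept, in which the sign of a point records
membership and the interval of a set depends on how it overlaps the concept.
Membership coordinates also appear in \citet{LOG24}. Treating a DL-Lite role
through its domain and range is the idea behind the reduction to one-variable
first-order logic of \citet{ACKZ09}. Our three-valued weight is a numerical form
of supervaluation \citep{vF66}. What we add is the observation that this weight
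matches the BoxLitE complement exactly, and that the concept coordinates then
suffice for the whole theorem.

\textbf{Organization.}
Sections~\ref{sec:basic} and~\ref{sec:semantics} recall \DL\ and BoxLitE.
Section~\ref{sec:faithful} proves the theorem in full.
Section~\ref{sec:discussion} discusses strong faithfulness, and
Section~\ref{sec:conclusion} concludes. The two supplementary results on strong
faithfulness are proved in the appendix.

\section{Basic Definitions: DL-Lite Ontologies}\label{sec:basic}

Fix pairwise disjoint, finite, non-empty sets $\NC$, $\NR$ and $\NI$ of names.
A \emph{role} is $R$ or $R^-$ with $R\in\NR$, and we put $(R^-)^-=R$. A
\emph{basic concept} is a name $A\in\NC$ or an expression $\exists S$ with $S$ a
role, so there are $|\NC|+2|\NR|$ basic concepts. A \emph{concept} is $B$ or
$\neg B$ with $B$ basic. The \emph{axioms} of \DL\ are the \emph{concept axioms}
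$B(a)$ and $B\sqsubseteq C$ and the \emph{role axioms} $R(a,b)$ and
$S\sqsubseteq T$. Here $B$ is a basic concept, $C$ is a concept, $R\in\NR$, $S$
and $T$ are roles, and $a,b\in\NI$. A \emph{KB} is a set of axioms. Its
inclusions form the TBox and its assertions form the
ABox.\footnote{\citet{BoxLitE} assume \emph{named form}: each concept inclusion
of the TBox has a concept name on one side. We do not need this assumption.}

An \emph{interpretation} $\I$ consists of a non-empty domain $\Delta^\I$,
elements $a^\I$, subsets $A^\I$, and binary relations $R^\I$. The relation
$(R^-)^\I$ is the converse of $R^\I$, the set $(\exists S)^\I$ is the domain of
$S^\I$, and $(\neg B)^\I=\Delta^\I\setminus B^\I$. We write $\I\models\alpha$ if
the axiom $\alpha$ is true in $\I$, reading assertions as membership and
$\sqsubseteq$ as containment. A \emph{model} of a KB $\K$ makes all axioms of
$\K$ true, and $\K$ is \emph{satisfiable} if it has a model. An axiom is
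\emph{entailed} by $\K$ if it is true in every model of $\K$, and
\emph{consistent} with $\K$ if it is true in some model of $\K$.

\section{BoxLitE Semantics}\label{sec:semantics}

This section restates Definitions~2--4 of \citet{BoxLitE}. The parameters are a
dimension $d\geq1$ and constants $0<\epsilon\leq s$, where $s$ is their
$s_\Omega$. Vectors are compared coordinatewise, and a scalar in a vector
expression stands for the constant vector. The \emph{universe} is
$\Omega=[-s,s]^d$.

\begin{definition}\label{def:box}
For $\bL,\bU\in\mathbb R^d$, let
\[
\rect{\bL,\bU}=\{\bx\in\mathbb R^d\mid \bL+\epsilon\leq\bx\leq\bU-\epsilon\}.
\]
This set is a \emph{box} if $\zero\leq\bU-\bL\leq2s$. When it is non-empty, it
determines $\bL$ and $\bU$, its \emph{bounds}. Both bounds of the empty box are
$\zero$ by convention. The \emph{complement box} of a set $\mathbf X$ with
bounds $\bL,\bU$ is $\overline{\mathbf X}=\rect{-s-\bL,\ s-\bU}$.
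\end{definition}

\begin{definition}\label{def:interpretation}
A \emph{box interpretation} $\eta$ gives each $a\in\NI$ vectors
$\pos(a),\bump(a)\in\Omega$, each $A\in\NC$ a box $\eta(A)$, and each $R\in\NR$
boxes $\Head(R)$, $\Tail(R)$ and $\Bump(R)$. The role $R^-$ has the same three
boxes as $R$, with head and tail exchanged. If $\Head(S)$ has bounds
$\bL,\bU$ and $\Bump(S)$ has bounds $\bL',\bU'$, then
\[
\eta(\exists S)=\rect{\bL-\bU',\ \bU-\bL'}.
\]
Finally, $\eta(\neg B)=\overline{\eta(B)}$. We call $\eta$ \emph{box consistent}
if $\eta(B)\cap\eta(\neg B)=\emptyset$ for every basic concept $B$.
\end{definition}

\begin{definition}\label{def:satisfaction}
Satisfaction in a box interpretation $\eta$ is defined by:
\begin{itemize}
\item $\eta\models B(a)$ iff $\pos(a)\in\eta(B)$;
\item $\eta\models B\sqsubseteq C$ iff $\eta(B)\subseteq\eta(C)$;
\item $\eta\models R(a,b)$ iff $\pos(a)+\bump(b)\in\Head(R)$,
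$\pos(b)+\bump(a)\in\Tail(R)$, and $\bump(a),\bump(b)\in\Bump(R)$;
\item $\eta\models S\sqsubseteq T$ iff each of the three boxes of $S$ is
contained in the corresponding box of $T$.
\end{itemize}
\end{definition}

\section{Model Faithfulness}\label{sec:faithful}

We use the notions of faithfulness of \citet{OLW20} and \citet{BGKLO24}, in the
form given by \citet[Definition~5]{BoxLitE}.

\begin{definition}\label{def:faithful}
Let $\K$ be a satisfiable KB. A box interpretation $\eta$ is \emph{weakly KB
faithful} if every axiom it satisfies is consistent with $\K$. It is \emph{KB
entailed} if it satisfies every axiom entailed by $\K$. If both hold, $\eta$ is
a \emph{KB faithful model} of $\K$.
\end{definition}

Both conditions hold as soon as $\eta$ satisfies exactly the same axioms as some
model of $\K$. Proposition~\ref{prop:model} supplies a convenient model, and
Proposition~\ref{prop:boxes} turns subsets of its domain into boxes.

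\begin{proposition}\label{prop:model}
Every satisfiable KB $\K$ has a model $\I$ with at least two elements such that
$B^\I\neq\Delta^\I$ for every basic concept $B$, and
\begin{equation}\label{eq:product}
S^\I=(\exists S)^\I\times(\exists S^-)^\I\quad\text{for every role }S.
\end{equation}
\end{proposition}

\begin{proof}
Take any model $\J$ of $\K$. Obtain $\I$ by adding one new element to the domain
and setting $R^\I=(\exists R)^\J\times(\exists R^-)^\J$ for each $R\in\NR$. The
two factors are both empty or both non-empty, so no role changes its domain or
range. Hence $B^\I=B^\J\neq\Delta^\I$ for every basic concept $B$, and
\eqref{eq:product} holds.

Concept axioms express membership in, containment of, or disjointness of basic
concepts, so they keep their truth values. Role assertions of $\K$ remain true
because $R^\J\subseteq R^\I$. Role inclusions of $\K$ remain true because
$S^\J\subseteq T^\J$ implies containment of the domains and of the ranges.
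\end{proof}

\begin{definition}\label{def:beta}
Let $E_1,\dots,E_d$ be non-empty proper subsets of a set $\Delta$, and write
$X^c=\Delta\setminus X$. A set $Y\subseteq\Delta$ is \emph{listed} if $Y$ or
$Y^c$ is among $\emptyset,E_1,\dots,E_d$. For $X,E\subseteq\Delta$ with
$E\neq\emptyset$, and for $e\in\Delta$, put
\[
w(X,E)=\begin{cases}
0&\text{if }X\cap E=\emptyset,\\
s&\text{if }E\subseteq X,\\
s/2&\text{otherwise,}
\end{cases}
\qquad\qquad
\bp(e)[i]=\begin{cases}
-s/4&\text{if }e\in E_i,\\
s/4&\text{if }e\in E_i^c.
\end{cases}
\]
Let $\bL_X[i]=-w(X,E_i)$ and $\bU_X[i]=w(X,E_i^c)$, and for $k\in\{1,2\}$ let
\[
\beta_k(X)=\{\bx\in\mathbb R^d\mid \bL_X+k\epsilon\leq\bx\leq\bU_X-k\epsilon\}.
\]
\end{definition}

\textbf{Construction Intuition.}
In coordinate $i$, the segment $[-s,0]$ stands for $E_i$ and the segment $[0,s]$
for $E_i^c$. Starting at the origin, $X$ covers none, half or all of a segment,
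according to whether it contains none, some or all of the corresponding set.
Concepts will use $\beta_1$. Heads and tails will use the slightly smaller
$\beta_2$, since the bump box $\{\zero\}=\rect{-\epsilon,\epsilon}$ widens them
by $\epsilon$ on each side.

\begin{proposition}\label{prop:boxes}
Let $s\geq8\epsilon$. For all $k\in\{1,2\}$, $e\in\Delta$, $X\subseteq\Delta$
and listed $Y$:
\begin{enumerate}[i)]
\item $\beta_k(X)$ is empty iff $X$ is empty;
\item $\beta_1(X)$ is a box, and $\overline{\beta_1(X)}=\beta_1(X^c)$;
\item $\beta_k(Y)\cap\beta_k(Y^c)=\emptyset$;
\item $\bp(e)\in\beta_k(Y)$ iff $e\in Y$, and $\beta_k(X)\subseteq\beta_k(Y)$
iff $X\subseteq Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $-s\leq\bL_X\leq\zero\leq\bU_X\leq s$. If $e\in X$, then the interval
from $\bL_X[i]$ to $\bU_X[i]$ contains $[-s/2,0]$ when $e\in E_i$, and $[0,s/2]$
when $e\in E_i^c$. The midpoint of this subinterval is $\bp(e)[i]$, at distance
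$s/4\geq k\epsilon$ from its ends. Thus
\begin{equation}\label{eq:point}
e\in X\quad\text{implies}\quad\bp(e)\in\beta_k(X).
\end{equation}

i) This follows from \eqref{eq:point} and $\bL_\emptyset=\bU_\emptyset=\zero$.

ii) The set $\beta_1(X)=\rect{\bL_X,\bU_X}$ is a box. By i), its bounds are
$\bL_X,\bU_X$, also when $X=\emptyset$. Since $w(X,E)+w(X^c,E)=s$, we have
$-s-\bL_X=\bL_{X^c}$ and $s-\bU_X=\bU_{X^c}$.

iii) By i) and symmetry, we may assume $Y=E_i$. Then $\bU_Y[i]=\bL_{Y^c}[i]=0$,
so coordinate $i$ is negative on $\beta_k(Y)$ and positive on $\beta_k(Y^c)$.

iv) If $e\in Y$, use \eqref{eq:point}. If $e\notin Y$, then
$\bp(e)\in\beta_k(Y^c)$ by \eqref{eq:point}, so $\bp(e)\notin\beta_k(Y)$ by
iii). If $X\subseteq Y$, then $\beta_k(X)\subseteq\beta_k(Y)$ because $w$ is
monotone in its first argument. Otherwise, any $e\in X\setminus Y$ gives
$\bp(e)\in\beta_k(X)\setminus\beta_k(Y)$.
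\end{proof}

We can now prove Theorem~3 of \citet{BoxLitE}. That theorem asks for one value
of $s$ that works for all KBs. We allow every $s\geq8\epsilon$, which includes
their choice $s=4$ with $\epsilon\leq1/2$.

\begin{theorem}\label{thm:main}
Let $s\geq8\epsilon$ and $d\geq|\NC|+2|\NR|$. Every satisfiable \DL\ KB $\K$ has
a box consistent, KB faithful model $\eta$ of dimension $d$.
\end{theorem}

\begin{proof}
Take $\I$ from Proposition~\ref{prop:model} and put $\Delta=\Delta^\I$. Let
$E_1,\dots,E_d$ be the non-empty sets $B^\I$ with $B$ basic, padded with copies
of a singleton. These are proper subsets of $\Delta$, and $C^\I$ is listed for
every concept $C$. Items i)--iv) below refer to Proposition~\ref{prop:boxes}.
For $a\in\NI$, $A\in\NC$ and $S\in\NR$, define
\begin{gather*}
\pos(a)=\bp(a^\I),\qquad \bump(a)=\zero,\qquad \eta(A)=\beta_1(A^\I),\\
\Head(S)=\beta_2\big((\exists S)^\I\big),\quad
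\Tail(S)=\beta_2\big((\exists S^-)^\I\big),\quad
\Bump(S)=\begin{cases}\{\zero\}&\text{if }S^\I\neq\emptyset,\\
\emptyset&\text{otherwise.}\end{cases}
\end{gather*}
The second line then holds for inverse roles as well.

Let $S$ be any role and $X=(\exists S)^\I$. If $X=\emptyset$, then $\Head(S)$
and $\Bump(S)$ are the empty box, with bounds $\zero$. Otherwise, by i), they
are non-empty boxes with bounds $\bL_X+\epsilon,\ \bU_X-\epsilon$ and
$-\epsilon,\ \epsilon$, respectively. Thus $\eta$ is a box interpretation, and
in both cases $\eta(\exists S)=\rect{\bL_X,\bU_X}=\beta_1(X)$. Together with
ii), this gives
\begin{equation}\label{eq:concepts}
\eta(C)=\beta_1(C^\I)\quad\text{for every concept }C.
\end{equation}
Hence $\eta$ is box consistent by iii).

We claim that $\eta\models\alpha$ iff $\I\models\alpha$, for every axiom
$\alpha$. For concept axioms this is \eqref{eq:concepts} and iv). For role
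axioms, iv) gives
\begin{align*}
\eta\models R(a,b)&\iff
a^\I\in(\exists R)^\I\text{ and }b^\I\in(\exists R^-)^\I,\\
\eta\models S\sqsubseteq T&\iff
(\exists S)^\I\subseteq(\exists T)^\I\text{ and }
(\exists S^-)^\I\subseteq(\exists T^-)^\I.
\end{align*}
The conditions on bump boxes follow from the right-hand sides: the first forces
$R^\I\neq\emptyset$, and the second forces $T^\I\neq\emptyset$ whenever
$S^\I\neq\emptyset$. By \eqref{eq:product}, the right-hand sides are equivalent
to $\I\models R(a,b)$ and $\I\models S\sqsubseteq T$. This proves the claim.

An axiom entailed by $\K$ is true in the model $\I$, and hence in $\eta$. An
axiom true in $\eta$ is true in $\I$, and hence consistent with $\K$.
\end{proof}

The dimension in Theorem~\ref{thm:main} does not depend on the number of
individuals. It is smaller than both bounds of \citet[Corollaries~1
and~2]{BoxLitE}, which are $|\NC|+3|\NR|$ for an empty ABox and
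$|\NC|+|\NR|(2+|\NI|+2|\NR|)$ in general. Since the initial model $\J$ was
arbitrary, we can also choose it to satisfy only entailed axioms. This yields
the following addition.

\begin{corollary}\label{cor:strong}
In Theorem~\ref{thm:main}, $\eta$ can be chosen so that it satisfies a concept
axiom iff $\K$ entails that axiom.
\end{corollary}

\section{Discussion on Strong Faithfulness}\label{sec:discussion}

An embedding is \emph{strongly KB faithful} if it satisfies only entailed axioms
\citep{OLW20,BGKLO24}. Corollary~\ref{cor:strong} gives this property for
concept axioms. Enlarging roles to products, however, may make new role axioms
true. The next result shows that no construction can always avoid this, either
for role inclusions or for role assertions.

\begin{proposition}\label{prop:counter}
Let $R,Q$ be distinct role names and $a,b$ distinct individual names. The KB
\[
\K_0=\{R\sqsubseteq Q,\ \ \exists Q\sqsubseteq A,\ \ \exists Q^-\sqsubseteq A,\ \
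A\sqsubseteq\exists R,\ \ A\sqsubseteq\exists R^-,\ \ R(a,a),\ \ Q(a,b)\}
\]
is satisfiable, is in named form, and entails neither $Q\sqsubseteq R$ nor
$R(a,b)$. For all $d$, $\epsilon$ and $s$, every box interpretation that
satisfies $\K_0$ satisfies both of these axioms.
\end{proposition}

\textbf{The original construction.}
It follows that the strong faithfulness asserted in the proof of Theorem~3 of
\citet{BoxLitE} does not hold in general. The conflict is visible in the role
dimensions of their Definition~6. Suppose that $R^\I\subseteq Q^\I$ and that $c$
has a $Q$-successor which is not an $R$-successor. In their dimension $i_{R,c}$,
the bump box of $R$ receives the bounds $(-1,1)$ and that of $Q$ receives
$(-1,0)$. The coordinatewise containment used in their Lemma~4 then fails. The
statement of their theorem concerns weak faithfulness only, and it holds by
Theorem~\ref{thm:main}.

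\section{Conclusion and Future Work}\label{sec:conclusion}

The existence of faithful BoxLitE models follows from two facts: roles in \DL\
can be taken to be products, and sets can be mapped to boxes in a way that
respects containment and complement. The first fact depends on the absence of
role disjointness, which is a known obstacle for embeddings with bumps
\citep[Example~4]{BGKLO24}. Our embedding witnesses existence and is not meant
as a link predictor, since it links every subject of a role to every object. It
would be interesting to characterize the KBs that have a strongly faithful
BoxLitE model.

\appendix

\section{Proofs for Section~\ref{sec:faithful}}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
We use the standard constructions of direct product and disjoint union. There
are finitely many axioms, so we can choose models $\J_1,\dots,\J_m$ of $\K$,
with $m\geq1$, such that every non-entailed axiom fails in one of them.

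Let $\mathcal P$ be their direct product, in which all names are interpreted
componentwise. A tuple belongs to a basic concept in $\mathcal P$ iff each of
its components does, and the same holds for pairs of tuples and roles. Hence
$\mathcal P$ is a model of $\K$, and an assertion true in $\mathcal P$ is true
in every $\J_j$.

Let $\J$ be the disjoint union of $\mathcal P,\J_1,\dots,\J_m$, with the
individual names interpreted in $\mathcal P$. An inclusion is true in $\J$ iff
it is true in every part, and an assertion is true in $\J$ iff it is true in
$\mathcal P$. So $\J$ is a model of $\K$ that satisfies exactly the entailed
axioms.

Start the proof of Proposition~\ref{prop:model} from this $\J$. Concept axioms
have the same truth values in $\J$ and $\I$ by that proof, and in $\I$ and
$\eta$ by the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for Section~\ref{sec:discussion}}

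\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Each concept inclusion of $\K_0$ has $A$ on one side. On the domain $\{a,b\}$,
interpret $a$ and $b$ as themselves, $A$ as the whole domain, $R$ as the
identity, and $Q$ as the full relation. This is a model of $\K_0$ in which
$Q\sqsubseteq R$ and $R(a,b)$ are false.

For a non-empty set $\mathbf X=\rect{\bL,\bU}$, call the vector
$W(\mathbf X)=\bU-\bL$ its width. If $\mathbf X\subseteq\mathbf X'$ are two such
sets, then $\bL'\leq\bL$ and $\bU\leq\bU'$. So $W(\mathbf X)\leq W(\mathbf X')$,
with equality only if $\mathbf X=\mathbf X'$.

Now let $\eta$ satisfy $\K_0$. The two assertions make all six boxes of $R$ and
$Q$ non-empty. By Definition~\ref{def:interpretation}, for
$S\in\{R,R^-,Q,Q^-\}$ the set $\eta(\exists S)$ is then non-empty and has width
$W(\Head(S))+W(\Bump(S))$. From
$\eta(\exists Q)\subseteq\eta(A)\subseteq\eta(\exists R)$ we obtain
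\[
W(\Head(Q))+W(\Bump(Q))\leq W(\Head(R))+W(\Bump(R)).
\]
On the other hand, $R\sqsubseteq Q$ gives $\Head(R)\subseteq\Head(Q)$ and
$\Bump(R)\subseteq\Bump(Q)$. Both containments must therefore be equalities. The
same argument for $R^-$ and $Q^-$ gives $\Tail(R)=\Tail(Q)$. So $R$ and $Q$ have
the same three boxes. Hence $\eta\models Q\sqsubseteq R$, and
$\eta\models Q(a,b)$ implies $\eta\models R(a,b)$.
\end{proof}

\end{document}
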